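\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\setenumerate{label=(\roman*)}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\TS}{\mathrm{TS}}
\newcommand{\CS}{\mathrm{CS}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\avg}{avg}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bw}{\mathbf{w}}
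\newcommand{\bU}{\mathbf{U}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}

\title{Recovering the Distribution of Rational Demand from Mismeasured Consumption at Nearly the Error-Free Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much information about individual consumers is destroyed by measurement error of unknown distribution? We study panels in which each consumer has a stable demand function over $L$ goods and faces $T$ accurately recorded budgets. The budgets are independent draws from a consumer-specific Lipschitz density that is bounded away from zero on a box. Preference heterogeneity is unrestricted, and demand need not be continuous. We call consumption errors centered to order $k$ if, given the budgets, products of at most $k$ reports from distinct periods are unbiased. If such data are compatible with a population of utility maximizers, then all compatible populations, rational or not, lie within Wasserstein distance $O((\log^4 k/k)^{1/(L+1)})$ of one another. The exponent is sharp. Martingale-difference errors with bounded conditional variance are centered to order $T$, and even error-free panels leave a worst-case ambiguity of order $T^{-1/(L+1)}$. In the worst case, therefore, such errors cost only a logarithmic factor. By contrast, a single consumer's demand cannot be estimated from her noisy reports uniformly faster than $T^{-1/(L+3)}$. Given a known moment bound, we also obtain nearly matching estimation bounds in finite samples, and a test of utility maximization with finite-sample size control.
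\end{abstract}

\section{Introduction}

Revealed preference (RP) theory makes predictions about individual consumers. Panel data are attractive because they follow the same consumer across budgets, so that no assumption is needed on how tastes differ across people. Measurement error threatens this advantage. Each consumer is observed only a few times, her demand function is infinite-dimensional, and the distribution of her errors is rarely known.

Aguiar and Kashaev (2021) respond by asking whether some population of utility maximizers could have produced the data with errors that satisfy a centering condition. Their framework needs neither a parametric error distribution nor a restriction on heterogeneity. It leaves a basic question open. Suppose that such a population exists. Must the actual consumers resemble it, or even be close to rational? Aguiar and Kashaev regard some loss of distributional information as unavoidable. The size of that loss determines what a nonrejection means and which counterfactuals the data can support.

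We determine the worst-case loss, up to a logarithmic factor, for static utility maximization with mismeasured consumption. Throughout, prices and incomes are recorded accurately. Given the consumer, her $T$ budgets are independent draws from a Lipschitz density that is bounded away from zero on a box. This density may be correlated with her tastes.

The answer depends on the \emph{order} of the centering condition. Errors are centered to order $k$ if, given the budgets, every product of at most $k$ reports from distinct periods has the same population mean as the corresponding product of true quantities. Order one is the trembling-hand condition of Aguiar and Kashaev, imposed conditionally on prices. It can make a population in which everyone violates the weak axiom look rational, however long the panel. Order $T$ holds when each error has mean zero and bounded variance given the consumer, the budgets, and the past.

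Our main result, Theorem~\ref{thm:main}, says that centering to order $k$ is worth about $k$ exact observations per consumer. With $L$ goods, let
\begin{equation}\label{eq:rate}
\eps_k=\left(\frac{\log^4(ek)}{k}\right)^{1/(L+1)}.
\end{equation}
If the identified set contains one rational population, then its diameter is $O(\eps_k)$ in the Wasserstein distance between distributions of entire demand functions. The bound covers the irrational members of the identified set as well, and it does not depend on the variance of the errors. Conversely, the diameter can be of order $k^{-1/(L+1)}$, and for $k=T$ this happens without any measurement error. Thus the worst-case rates with and without martingale-difference errors have the same exponent.

This cannot be achieved by estimating each consumer's demand accurately. With Gaussian errors, every estimator based on one consumer's reports has worst-case error at least of order $T^{-1/(L+3)}$. For two goods, pooling consumers improves the exponent from $1/5$ to the error-free value $1/3$, although the consumers need have nothing in common.

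The proof has two parts. The first does not use rationality. Knowing $k$ moments of a random demand function is almost as good as observing the function once in Gaussian noise, and the analyst may \emph{choose} the covariance of that noise, provided that the squared norm of the standardized signal is a small multiple of $k$. The second part chooses a covariance suited to RP. A rational demand has little energy at fine scales, so those scales can be given very little noise. The resulting experiment reveals the average of demand over thin slabs of budgets of every orientation. RP inequalities then recover demand from the slabs that are nearly tangent to the consumer's indifference surfaces in price space.

The comparison extends to a finite number $n$ of consumers when a bound on the second moments of the reports is known. Under centering to order $T$, the minimax error for estimating a rational population is $s^{-1/(L+1)}$ with $s=\min\{T,\log n\}$, up to a power of $\log s$, whether or not there is measurement error (Theorem~\ref{thm:minimax}). We also construct a test that controls size for every $n$. Under centering to order $k$, it is consistent against every population whose average distance from utility maximization exceeds a constant times $\eps_k$ (Theorem~\ref{thm:test}). These results concern the information in the data. We make no claim that the procedures are computationally practical.

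\subsection*{Outline}
Section~\ref{sec:determin} derives the properties of rational demand that we use. Section~\ref{sec:error} introduces measurement error. Section~\ref{sec:recover} contains the main result and the steps behind it. Section~\ref{sec:econometric} treats testing and estimation. Section~\ref{sec:literature} discusses earlier work, and Section~\ref{sec:conclusion} concludes. Proofs are in Appendix~\ref{sec:appendix}.

\section{Revealed Preference and the Geometry of Demand}\label{sec:determin}

\subsection{Consumers and Populations}

There are $L\geq2$ goods. Prices are divided by income, so a budget is a vector $p$, which ranges over $P=[1,2]^L$. We write $|\cdot|$ for the Euclidean norm, $\iota=(1,\dots,1)$, and $\norm{\cdot}_1$ and $\norm{\cdot}_2$ for the $L^1$ and $L^2$ norms on $P$ under Lebesgue measure. A \emph{demand function} is a Borel map $x:P\to\Real^L_+$ with $p\cdot x(p)=1$. In particular, $|x(p)|\leq1$ and $1/2\leq\iota\cdot x(p)\leq1$.

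\begin{defn}[Rational demand]
A demand function $x$ is rational if there is a locally nonsatiated $u:\Real^L_+\to\Real$ such that $x(p)$ maximizes $u$ on $\{c\in\Real^L_+:p\cdot c\leq1\}$ for every $p\in P$. In this case we write $V(p)=u(x(p))$.
\end{defn}

Neither continuity nor concavity is required. Jumps, corner solutions, and unbounded income effects are allowed.

Consumers may also differ in the budgets they tend to face. Fix $\Lambda\geq1$. A \emph{type} is a pair $(f,x)$, where $x$ is a demand function and $f$ is a $\Lambda$-Lipschitz probability density on $P$ with $1/\Lambda\leq f\leq\Lambda$. We represent the type by the single function
\[
g=fx.
\]
Nothing is lost, because $f(p)=p\cdot g(p)$ and $x=g/f$. The set $\Gamma$ of types is closed in $L^1(P;\Real^L)$ and has diameter at most $2$.

From now on, $C$ denotes a finite positive constant that depends only on $L$ and $\Lambda$ and may change from line to line. Two types satisfy $\norm{x-x'}_1\leq C\norm{g-g'}_1$, so every upper bound on the distance between types is also a bound on the distance between demand functions. If budgets are uniform, then $g=x$.

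\begin{defn}[Rational population]
A population is a Borel probability measure on $\Gamma$. It is rational if it is supported on $\cR$, the $L^1$ closure of the set of types with a rational demand function.
\end{defn}

We use boldface for random objects and compare populations by the Wasserstein distance
\[
W(\mu,\nu)=\inf\left\{\E\norm{\bg-\bg'}_1:\bg\sim\mu,\ \bg'\sim\nu\right\}.
\]
If $W(\mu,\nu)$ is small, the consumers of the two populations can be paired so that partners have similar demand on average over all budgets, observed or not.

\subsection{Recovering Demand from Averages over Thin Slabs}

Our basic inequality says that demand changes little when the budget improves only slightly, unless the initial budget is exceptional.

\begin{lem}\label{lem:pointwise}
There is a constant $C_0\geq1$, depending only on $L$, with the following property. For every rational $x$ and $\lambda\in(0,1]$, there is a measurable $G_\lambda:P\to\Real_+$ with $\int_PG_\lambda\leq C\lambda$ such that, whenever $V(q)\geq V(p)$,
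\[
|x(q)-x(p)|\leq G_\lambda(p)+\frac{C_0}{\lambda}\,(p-q)\cdot x(q).
\]
\end{lem}

It has two consequences. The first limits the fine-scale energy of rational demand. Partition $P$ into dyadic cubes of side $2^{-j}$. Let $H_j$ be the space of $\Real^L$-valued functions that are constant on these cubes, with the norm $\norm{\cdot}_2$. Let $\Pi_j$ be the projection onto $H_j$, which averages over each cube.

\begin{lem}\label{lem:energy}
For all $g\in\cR$ and $j\geq0$, $\norm{g-\Pi_jg}_2^2\leq C(j+1)2^{-j}$.
\end{lem}

The second consequence uses the direction of the price change. For $\eps\in(0,1]$, choose an $\eps$-net of the set of nonnegative unit vectors that consists of at most $C\eps^{1-L}$ such vectors. For $o$ in the net and $\tau\in\{0,\eps^2,2\eps^2,\dots\}\cap[0,7\eps]$, define the slab
\[
B=\{v-s\iota:\ v\cdot o=0,\ |v|\leq\eps,\ \tau\leq s\leq\tau+\eps^2\}.
\]
The family $\cB$ of these slabs has at most $C\eps^{-L}$ members. Since $o\cdot\iota\geq1$, each has volume at least $C^{-1}\eps^{L+1}$. For an integrable function $h$ on $P$, extended by zero outside $P$, define the seminorm
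\[
[h]_\eps=\int_P\max_{B\in\cB}\left|\avg_{p+B}h\right|dp,
\]
where $\avg$ denotes the Lebesgue average.

\begin{lem}\label{lem:slab}
For all $g,g'\in\cR$ and $\eps\in(0,1]$, $\norm{g-g'}_1\leq C\left(\eps+[g-g']_\eps\right)$.
\end{lem}

In other words, slab averages that are accurate to within $\eps$ determine a rational type to within $O(\eps)$.

\section{Panels with Measurement Error}\label{sec:error}

For each consumer the analyst observes budgets $\bp=(\bp_t)_{t=1}^T$ and reports $\bc=(\bc_t)_{t=1}^T$, with $\bc_t\in\Real^L$. Let $\pi$ denote the distribution of $(\bp,\bc)$.

\begin{assumption}[Budgets]\label{assu:budgets}
Given the consumer's type $\bg=\mathbf{f}\mathbf{x}$, the budgets $\bp_1,\dots,\bp_T$ are independent with density $\mathbf{f}$. True consumption is $\bc^*_t=\mathbf{x}(\bp_t)$.
\end{assumption}

The measurement error is $\bw_t=\bc_t-\bc_t^*$. Fix $k\in\{1,\dots,T\}$, and let $\otimes$ denote the tensor product.

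\begin{assumption}[Centering to order $k$]\label{assu:centering}
There is a finite $M\geq1$ such that, for every nonempty set $S$ of at most $k$ periods, $\E\prod_{t\in S}|\bc_t|^2\leq M^{|S|}$ and
\[
\E\Big[\bigotimes_{t\in S}\bc_t\,\Big|\,\bp\Big]=\E\Big[\bigotimes_{t\in S}\bc^*_t\,\Big|\,\bp\Big].
\]
\end{assumption}

These equalities are measurement error moments in the sense of Aguiar and Kashaev (2021), imposed conditionally on prices. They need only hold on average across consumers. No report is multiplied by itself in them, so they require no knowledge of the error variance.

\begin{example}[Nonsystematic errors]
Suppose that, given $(\bg,\bp,\bw_1,\dots,\bw_{t-1})$, the error $\bw_t$ has mean zero and second moment at most $\sigma^2$. Removing the latest factor of a product repeatedly by iterated expectations gives Assumption~\ref{assu:centering} with $k=T$ and $M=1+\sigma^2$. The error distribution may otherwise depend in any way on the consumer, the budgets, and the past. It may be multiplicative, discrete, or confined to the budget hyperplane.
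\end{example}

\begin{defn}[Identified set]
The identified set $\Theta_k(\pi)$ consists of all populations $\mu$, rational or not, for which some joint distribution of $(\bg,\bp,\bc)$ satisfies Assumptions~\ref{assu:budgets} and~\ref{assu:centering} with $\bg\sim\mu$ and $(\bp,\bc)\sim\pi$.
\end{defn}

The next example shows why orders above one are needed.

\begin{example}[Irrationality hidden at order one]
Let budgets be uniform, and let consumers buy only goods 1 and 2. Half of the consumers spend everything on the dearer of the two goods when $p_1+p_2<3$, and on the cheaper one otherwise. The other half do the reverse. Each type has $q\cdot x(p)<1$ and $p\cdot x(q)<1$ on an open set of pairs $(p,q)$, obtained by approximately swapping the two prices. For types in $\cR$ such pairs form a null set, so neither type is in $\cR$. Yet mean demand is $(1/(2p_1),1/(2p_2),0,\dots,0)$. Hence, for the error-free data of this population and for every $T$, the set $\Theta_1(\pi)$ contains a population of identical Cobb--Douglas consumers.
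\end{example}

Centering identifies moments of the random type. For $i,j\geq1$, let
\[
m_{ij}(\mu)=\int(\Pi_ig)^{\otimes j}\,\mu(dg).
\]
Let $\xi_i(p,c)\in H_i$ equal $2^{iL}c$ on the cube of side $2^{-i}$ that contains $p$, and zero elsewhere. Then $\E[\xi_i(\bp_t,\bc_t^*)\mid\bg]=\Pi_i\bg$. Since $\xi_i$ is linear in $c$, the two assumptions give
\begin{equation}\label{eq:moments}
\E\bigotimes_{t=1}^j\xi_i(\bp_t,\bc_t)=\E\bigotimes_{t=1}^j\xi_i(\bp_t,\bc_t^*)=m_{ij}(\mu)
\end{equation}
for all $\mu\in\Theta_k(\pi)$ and $j\leq k$. We say that two populations \emph{agree to order $k$} if they have the same $m_{ij}$ for all $i$ and all $j\leq k$. By \eqref{eq:moments}, all members of $\Theta_k(\pi)$ agree to order $k$.

\section{Recoverability}\label{sec:recover}

\subsection{The Main Result}

Recall $\eps_k$ from \eqref{eq:rate}.

\begin{thm}\label{thm:main}
Let $1\leq k\leq T$.
\begin{enumerate}
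\item If $\Theta_k(\pi)$ contains a rational population, then
\[
W(\mu,\mu')\leq C\eps_k\quad\text{for all }\mu,\mu'\in\Theta_k(\pi).
\]
\item There is a distribution $\pi$ for which $\Theta_k(\pi)$ contains two rational populations with
\[
W(\nu,\nu')\geq C^{-1}k^{-1/(L+1)}.
\]
In both populations, budgets are uniform and utilities are concave, continuous, and strictly increasing. If $k=T$, both generate $\pi$ with no measurement error.
\end{enumerate}
\end{thm}

Part (i) answers the question in the introduction. If some rational population fits the data, the actual consumers can be paired with its members at average distance $O(\eps_k)$. In particular, they are close to rational on average. The same holds for any submodel. If a population of homothetic consumers or of expected utility maximizers fits, the actual consumers are on average within $O(\eps_k)$ of that model. Moreover, the population mean of every $1$-Lipschitz function of the type is identified to within $C\eps_k$.

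For $k=T$, part (ii) shows that knowing that there are no errors at all would improve the worst-case diameter by at most a factor $C\log^{4/(L+1)}(eT)$.

\begin{rem}
The comparison is between worst cases, and it concerns the distribution of whole demand functions. A particular feature can still suffer from measurement error. For instance, the joint distribution of true choices on two sampled budgets is observed directly in an error-free panel.
\end{rem}

\subsection{From Moments to a Gaussian Experiment}

Distributions with the same low-order moments become close after Gaussian noise is added. The next lemma is a version of this well-known fact (see Cai and Low, 2011, Wu and Yang, 2020, and Bandeira et al., 2020). What matters here is that the dimension does not appear, and that part (i) restricts the support of only one of the two distributions. We write $\TV$ for the total variation distance between the laws of two random vectors. Tensors carry the Euclidean norm.

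\begin{lem}\label{lem:gauss}
Let $k\geq2$ be even. Let $\bU$ and $\bU'$ be bounded random vectors in a Euclidean space, with $|\bU|^2\leq k/32$, and let $\bZ$ be an independent standard Gaussian vector. Put $d_j=|\E\bU^{\otimes j}-\E\bU'^{\otimes j}|$.
\begin{enumerate}
\item If $d_1=\dots=d_k=0$, then $\TV(\bU+\bZ,\bU'+\bZ)\leq3\cdot2^{-k/2}$.
\item If $|\bU'|^2\leq k/32$, then $\TV(\bU+\bZ,\bU'+\bZ)\leq2\cdot2^{-k/2}+\big(\sum_{j\leq k}d_j^2\big)^{1/2}$.
\end{enumerate}
\end{lem}

This turns identification into an estimation problem in an artificial experiment. For a linear map $A:H_J\to H_J$, we abbreviate $A\Pi_Jg$ to $Ag$.

\begin{prop}\label{prop:transfer}
Let $k\geq2$ be even, let $\nu$ be any population, and let $A:H_J\to H_J$ be linear with $\norm{Ag}_2^2\leq k/64$ for $\nu$-almost every $g$. Let $\bg\sim\nu$ and $\bY=A\bg+\bZ$, where $\bZ$ is an independent standard Gaussian vector in $H_J$. Let $\hat\bg$ be a fresh draw from the conditional distribution of $\bg$ given $\bY$. Then every population $\mu$ that agrees with $\nu$ to order $k$ satisfies
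\[
W(\mu,\nu)\leq\E\norm{\hat\bg-\bg}_1+Ck^{-1/2}.
\]
\end{prop}

The vector $\bZ$ has nothing to do with the actual measurement error, and we are free to design $A$. The next result makes the choice for utility maximization.

\begin{prop}\label{prop:design}
For every even $k\geq2$, there are $J\geq1$ with $2^J\leq2k^3$ and a linear map $A:H_J\to H_J$ of operator norm at most $k^2$ such that:
\begin{enumerate}
\item $\norm{Ag}_2^2\leq k/64$ for every $g\in\cR$;
\item if $\bg,\bg'$ take values in $\cR$ and $\bZ,\bZ'$ are each standard Gaussian in $H_J$, with any dependence among the four, then
\[
\E\left[\norm{\bg-\bg'}_1\,1\{A\bg+\bZ=A\bg'+\bZ'\}\right]\leq C\eps_k.
\]
\end{enumerate}
\end{prop}

To see where the exponent comes from, ignore logarithms. By Lemma~\ref{lem:energy}, we can afford a noise variance of $2^{-j}/k$ per coordinate at scale $2^{-j}$. The average of such noise over a slab of radius $\eps$ has variance of order $\eps^{1-L}/k$, however thin the slab. Lemma~\ref{lem:slab} asks for this variance to be $\eps^2$, which gives $\eps^{L+1}=1/k$. Lemma~\ref{lem:energy} alone would force us to average over cubes of side $\eps^2$, and the same calculation would give only $\eps^{2L}=1/k$.

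\subsection{The Error-Free Benchmark}

The lower bounds rest on the fact that a rational demand can be perturbed independently on many thin cells. Let $\rho(\omega,\omega')$ be the fraction of coordinates in which two binary vectors differ.

\begin{lem}\label{lem:cube}
For every integer $D\geq1$, there are disjoint sets $P_1,\dots,P_D\subseteq P$, each of volume at most $C/D$, and demand functions $x_\omega$, $\omega\in\{0,1\}^D$, such that:
\begin{enumerate}
\item each $x_\omega$ is generated by a concave, continuous, and strictly increasing utility;
\item $x_\omega(p)$ depends on $\omega$ only through $\omega_d$ if $p\in P_d$, and does not depend on $\omega$ if $p$ lies in none of the sets;
\item $\norm{x_\omega-x_{\omega'}}_1\geq C^{-1}D^{-1/(L+1)}\rho(\omega,\omega')$ and $\sup_P|x_\omega-x_{\omega'}|\leq CD^{-1/(L+1)}$.
\end{enumerate}
\end{lem}

\begin{rem}[A single consumer]
Take one consumer with uniform budgets and independent standard Gaussian errors. By Lemma~\ref{lem:cube}, changing one coordinate of $\omega$ changes the law of her data by Kullback--Leibler divergence at most $CTD^{-1-2/(L+1)}$. This is at most $1/2$ when $D$ is a large multiple of $T^{(L+1)/(L+3)}$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then says that every estimator of $\omega$ has worst-case expected $\rho$-error bounded below by a positive constant. By part (iii), every estimator of her demand has worst-case $L^1$ risk at least $C^{-1}T^{-1/(L+3)}$.
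\end{rem}

\section{Econometric Framework}\label{sec:econometric}

\begin{assumption}[Sample]\label{assu:iid}
The data are $n\geq16$ independent draws from $\pi$, and the analyst knows a valid $M$ in Assumption~\ref{assu:centering}.
\end{assumption}

When reports are nonnegative and lie on the budget hyperplane, as in budget allocation experiments, one can take $M=1$.

\subsection{Testing and Confidence Sets}

Let $\hat{\mathbf m}_{ij}$ be the sample mean of $\bigotimes_{t=1}^j\xi_i(\bp_t,\bc_t)$. For an array $m=(m_{ij})$, define
\[
\norm{m}_*^2=\sum_{i=1}^\infty\sum_{j=1}^k2^{-i-j}\,(2^{iL}M)^{-j}\,|m_{ij}|^2,
\qquad
\TS_n(\nu)=n\norm{\hat{\mathbf m}-m(\nu)}_*^2.
\]
Fix a nonempty closed set $\cS\subseteq\cR$, which represents utility maximization or one of its submodels. For $\alpha\in(0,1)$, let
\[
\CS_n=\{\nu:\nu(\cS)=1,\ \TS_n(\nu)\leq1/\alpha\}.
\]
The test rejects the model when $\CS_n$ is empty. Put
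\[
r=\min\left\{k,\left\lceil\frac{\log n}{\log\log n}\right\rceil\right\}.
\]

\begin{thm}\label{thm:test}
Suppose Assumptions~\ref{assu:budgets}--\ref{assu:iid} hold, and let $\mu$ be the true population.
\begin{enumerate}
\item If $\mu(\cS)=1$, then $\mu\in\CS_n$ with probability at least $1-\alpha$. In particular, the test has size at most $\alpha$.
\item If $\int\inf_{g'\in\cS}\norm{g-g'}_1\,\mu(dg)>C\eps_k$, then the probability of rejection tends to one as $n\to\infty$.
\item The $W$-diameter of $\CS_n$ never exceeds $C'\eps_r$, where $C'$ depends only on $(L,\Lambda,M,\alpha)$.
\end{enumerate}
\end{thm}

The alternatives in part (ii) are defined by the consumers' true behavior. Their demand functions need only be measurable. The convergence is for each fixed alternative.

\subsection{Estimation}

\begin{thm}\label{thm:minimax}
\leavevmode
\begin{enumerate}
\item There is an estimator $\hat{\boldsymbol\nu}$ such that, for every rational population $\nu$ and every data distribution satisfying Assumptions~\ref{assu:budgets}--\ref{assu:iid} with $\bg\sim\nu$,
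\[
\E\,W(\hat{\boldsymbol\nu},\nu)\leq C'\eps_r,
\]
where $C'$ depends only on $(L,\Lambda,M)$.
\item Suppose that budgets are uniform and there is no measurement error. For every estimator $\hat{\boldsymbol\nu}$ based on $n\geq16$ independent consumers, there is a rational population $\nu$ with
\[
\E\,W(\hat{\boldsymbol\nu},\nu)\geq C^{-1}\min\{T,\log n\}^{-1/(L+1)}.
\]
\end{enumerate}
\end{thm}

For $k=T$, the ratio of the two bounds is at most a constant times $\log^{5/(L+1)}(es)$, where $s=\min\{T,\log n\}$. The dependence on $n$ is very slow. Part (ii) shows that this is the price of unrestricted heterogeneity, and that it must be paid with perfect data too.

\section{Relation to the Literature}\label{sec:literature}

The deterministic tests of Afriat (1967) and Varian (1982) were extended to noisy data by Varian (1985), under normal errors with known variance, and by Epstein and Yatchew (1985), using nonparametric regression under regularity restrictions. Our starting point is Aguiar and Kashaev (2021), who replace distributional assumptions with centering conditions and implement their test by the method of Schennach (2014). The formulation in terms of a latent population with centered errors is theirs. Their framework also covers errors in prices and dynamic models, and it does not need our Assumption~\ref{assu:budgets}. They characterize when a rationalizing population exists. We bound how far such a population can be from the true one.

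Recovery of one consumer's behavior from a growing number of budgets is studied by Mas-Colell (1978), Beigman and Vohra (2006), and K\"ubler et al.\ (2021). Gauthier et al.\ (2026) derive power guarantees for RP tests when demand is Lipschitz, and observe that learnability survives additive mean-zero errors. We assume no smoothness of demand, and we pool consumers. Hausman and Newey (2016) and Kitamura and Stoye (2018) allow unrestricted heterogeneity in accurately measured cross sections.

Panel methods such as those of Evdokimov (2010) and Arellano and Bonhomme (2012) point identify distributions of finite-dimensional heterogeneity under independence conditions. Hu and Schennach (2008) handle nonclassical errors through injectivity conditions. We impose neither kind of condition and obtain set identification. Chernozhukov et al.\ (2013) study how identified sets for average effects shrink with $T$, and Dhaene and Weidner (2023) connect fixed-$T$ identification to high-order bias correction in models with a known likelihood.

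The closest statistical antecedent is the problem of learning a population of coins. Li et al.\ (2015) and Tian et al.\ (2017) show that $T$ tosses per coin determine the distribution of biases to within $O(1/T)$, although each bias is learned only to within $T^{-1/2}$. The idea that population moments can outperform unit-by-unit estimation is theirs, and both papers have finite-dimensional extensions. Here each unit is a function, and the gain is large enough to reach the error-free exponent.

Several ingredients of our proofs are standard. The single-crossing step in Lemma~\ref{lem:pointwise} is the familiar link between the weak axiom and pseudomonotone maps (for the latter, see Karamardian and Schaible, 1990). Cells of width $\eps$ and thickness $\eps^2$ are classical in the approximation of convex sets (Dudley, 1974). The utility in Lemma~\ref{lem:cube} is built by Afriat's method.

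\section{Conclusion}\label{sec:conclusion}

With accurately recorded budgets sampled as in Assumption~\ref{assu:budgets}, the order of the centering condition governs what a noisy panel reveals about a population of utility maximizers. First-order centering can conceal irrationality in every consumer. Centering to order $T$ gives the worst-case recovery rate of error-free data, up to a logarithmic factor. We do not know whether that factor is necessary, or whether the distance to rationality can be bounded at a faster rate than the whole distribution. Errors in prices and the dynamic model of Browning (1989) are not covered by our results.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Afriat, S. N. (1967). The construction of utility functions from expenditure data. \emph{International Economic Review}, 8(1), 67--77.
\item Aguiar, V. H. \& Kashaev, N. (2021). Stochastic revealed preferences with measurement error. \emph{Review of Economic Studies}, 88(4), 2042--2093.
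\item Arellano, M. \& Bonhomme, S. (2012). Identifying distributional characteristics in random coefficients panel data models. \emph{Review of Economic Studies}, 79(3), 987--1020.
\item Bandeira, A. S., Niles-Weed, J., \& Rigollet, P. (2020). Optimal rates of estimation for multi-reference alignment. \emph{Mathematical Statistics and Learning}, 2(1), 25--75.
\item Beigman, E. \& Vohra, R. (2006). Learning from revealed preference. \emph{Proceedings of the 7th ACM Conference on Electronic Commerce}, 36--42.
\item Browning, M. (1989). A nonparametric test of the life-cycle rational expectations hypothesis. \emph{International Economic Review}, 30(4), 979--992.
\item Cai, T. T. \& Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics}, 39(2), 1012--1041.
\item Chernozhukov, V., Fern\'andez-Val, I., Hahn, J., \& Newey, W. (2013). Average and quantile effects in nonseparable panel models. \emph{Econometrica}, 81(2), 535--580.
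\item Dhaene, G. \& Weidner, M. (2023). Approximate functional differencing. arXiv:2301.13736.
\item Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. \emph{Journal of Approximation Theory}, 10(3), 227--236.
\item Epstein, L. G. \& Yatchew, A. J. (1985). Non-parametric hypothesis testing procedures and applications to demand analysis. \emph{Journal of Econometrics}, 30, 149--169.
\item Evdokimov, K. (2010). Identification and estimation of a nonparametric panel data model with unobserved heterogeneity. Working paper.
\item Gauthier, C., Malhotra, R., \& Troccoli Moretti, A. (2026). A frequentist approach to revealed preference analysis. arXiv:2208.03737.
\item Hausman, J. A. \& Newey, W. K. (2016). Individual heterogeneity and average welfare. \emph{Econometrica}, 84(3), 1225--1248.
\item Hu, Y. \& Schennach, S. M. (2008). Instrumental variable treatment of nonclassical measurement error models. \emph{Econometrica}, 76(1), 195--216.
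\item Karamardian, S. \& Schaible, S. (1990). Seven kinds of monotone maps. \emph{Journal of Optimization Theory and Applications}, 66(1), 37--46.
\item Kitamura, Y. \& Stoye, J. (2018). Nonparametric analysis of random utility models. \emph{Econometrica}, 86(6), 1883--1909.
\item K\"ubler, F., Malhotra, R., \& Polemarchakis, H. (2021). Exact inference from finite market data. arXiv:2107.07294.
\item Li, J., Rabani, Y., Schulman, L. J., \& Swamy, C. (2015). Learning arbitrary statistical mixtures of discrete distributions. arXiv:1504.02526.
\item Mas-Colell, A. (1978). On revealed preference analysis. \emph{Review of Economic Studies}, 45(1), 121--131.
\item Schennach, S. M. (2014). Entropic latent variable integration via simulation. \emph{Econometrica}, 82(1), 345--385.
\item Tian, K., Kong, W., \& Valiant, G. (2017). Learning populations of parameters. \emph{Advances in Neural Information Processing Systems}, 30.
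\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item Varian, H. R. (1982). The nonparametric approach to demand analysis. \emph{Econometrica}, 50(4), 945--973.
\item Varian, H. R. (1985). Non-parametric analysis of optimizing behavior with measurement error. \emph{Journal of Econometrics}, 30, 445--458.
\item Wu, Y. \& Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Annals of Statistics}, 48(4), 1981--2007.
\end{list}

\appendix
\section{Appendix}\label{sec:appendix}

\subsection{Proof of Lemma~\ref{lem:pointwise}}

Maximization and local nonsatiation give
\begin{equation}\label{eq:rp}
q\cdot x(p)\leq1\ \Rightarrow\ V(q)\geq V(p),\qquad
q\cdot x(p)<1\ \Rightarrow\ V(q)>V(p).
\end{equation}

\emph{Step 1.} We first show that few nearby pairs of budgets fail to be ranked by \eqref{eq:rp}. Suppose $v\cdot x(p)\leq0$ and $q=p+sv\in P$ with $s>0$. Then $q\cdot x(p)\leq1$, so $V(q)\geq V(p)$. Hence $p\cdot x(q)\geq1$, which means that $v\cdot x(q)\leq0$. Thus, along a line in direction $v$, once $v\cdot x$ is nonpositive it stays nonpositive.

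It follows that, for fixed $v\neq0$, the set
\[
\{p:\ p,\,p+v\in P,\ \ v\cdot x(p)>0\geq v\cdot x(p+v)\}
\]
meets each line parallel to $v$ in a set of diameter at most $|v|$. Its volume is therefore at most $C|v|$. Define
\[
I(p)=\{v:\ |v|\leq\lambda,\ p+v\in P,\ \ v\cdot x(p)>0\geq v\cdot x(p+v)\}.
\]
By Fubini's theorem,
\begin{equation}\label{eq:incomparable}
\int_P\vol I(p)\,dp\leq C\lambda^{L+1}.
\end{equation}

\emph{Step 2.} Let $V(q)\geq V(p)$, and put $a=x(p)$, $b=x(q)$, and $h=(p-q)\cdot b=p\cdot b-1$. By \eqref{eq:rp}, $h\geq0$. Write $b=\beta a+b^\perp$ with $b^\perp\cdot a=0$, and let $\kappa=|b^\perp|\leq1$. Taking the inner product with $p$ gives $1+h=\beta+p\cdot b^\perp$. Since $|p|\leq2\sqrt L$,
\begin{equation}\label{eq:angle}
|b-a|\leq|\beta-1|+\kappa\leq h+(1+2\sqrt L)\kappa.
\end{equation}

Suppose that $p$ is at distance at least $\lambda$ from the boundary of $P$ and that $\kappa>8h/\lambda$. Consider the vectors
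\[
v=v_1\frac{a}{|a|}-v_2\frac{b^\perp}{\kappa}+v_3,\qquad
0<v_1<\frac{\kappa\lambda}{8},\quad\frac\lambda4\leq v_2\leq\frac\lambda2,\quad|v_3|\leq\frac\lambda2,
\]
where $v_3$ is orthogonal to $a$ and $b^\perp$ (so $v_3=0$ if $L=2$). They form a set of volume at least $C^{-1}\kappa\lambda^L$. Each satisfies $|v|\leq\lambda$, $v\cdot a>0$, and
\[
v\cdot b\leq v_1-\kappa v_2<-\kappa\lambda/8<-h.
\]
Hence $(p+v)\cdot b<1$, and so $V(p+v)>V(q)\geq V(p)$. By \eqref{eq:rp} this forces $p\cdot x(p+v)>1$, that is, $v\cdot x(p+v)<0$. Therefore $v\in I(p)$.

We conclude that, for $p$ at distance at least $\lambda$ from the boundary and for any value of $\kappa$,
\[
\kappa\leq8h/\lambda+C\lambda^{-L}\vol I(p).
\]
For these $p$, the claim follows from \eqref{eq:angle} with $G_\lambda(p)=C\lambda^{-L}\vol I(p)$. The remaining $p$ form a set of volume at most $2L\lambda$, and there we set $G_\lambda(p)=2$. By \eqref{eq:incomparable}, $\int_PG_\lambda\leq C\lambda$.\qed

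\subsection{Proof of Lemma~\ref{lem:energy}}

Types are uniformly bounded, so $L^1$ convergence of types implies $L^2$ convergence. We may therefore assume that $g=fx$ with $x$ rational. Fix $z\neq0$ and $\delta\in(0,2]$, and let $P_z=P\cap(P-z)$. We claim that
\begin{equation}\label{eq:weak}
\vol\{p\in P_z:|x(p+z)-x(p)|>\delta\}\leq C|z|/\delta^2.
\end{equation}
Let $\lambda=2C_0|z|/\delta$. If $\lambda>1$, then $|z|/\delta^2>1/(4C_0)$ and the claim is trivial. Otherwise, apply Lemma~\ref{lem:pointwise} with the roles of $p$ and $p+z$ assigned according to their values of $V$. This gives
\[
|x(p+z)-x(p)|\leq G_\lambda(p)+G_\lambda(p+z)+\delta/2,
\]
and Markov's inequality yields \eqref{eq:weak}.

For $|z|\leq\sqrt L\,2^{-j}$, it follows that
\[
\int_{P_z}|x(p+z)-x(p)|^2dp\leq\int_0^22\delta\min\{1,C2^{-j}\delta^{-2}\}\,d\delta\leq C(j+1)2^{-j}.
\]
The same bound holds for $g$, because $f$ is bounded and Lipschitz. By Jensen's inequality on each cube,
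\[
\norm{g-\Pi_jg}_2^2\leq2^{jL}\int_{|z|\leq\sqrt L\,2^{-j}}\int_{P_z}|g(p+z)-g(p)|^2\,dp\,dz\leq C(j+1)2^{-j}.
\]
This proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:slab}}

The seminorm $[\cdot]_\eps$ is continuous on $L^1$, so we may assume that $g=fx$ and $g'=f'x'$ with $x$ and $x'$ rational. Let $\lambda=40C_0\sqrt L\,\eps$. If $\lambda>1$, the claim is trivial. Otherwise, let $G$ and $G'$ be the functions that Lemma~\ref{lem:pointwise} provides for $x$ and $x'$.

Every point of every slab has norm at most $9\sqrt L\,\eps$. Fix $p$ farther than this from the boundary of $P$. The excluded budgets contribute at most $C\eps$ to $\norm{g-g'}_1$. Put
\[
a=x(p),\qquad a'=x'(p),\qquad\delta=|a-a'|\leq2,\qquad\eta=\eps(\eps+\delta).
\]

\emph{Step 1.} We find a slab on which both consumers are weakly, but only slightly, better off than at $p$. Choose $o$ in the net within $\eps$ of $a/|a|$, and choose a multiple $\tau$ of $\eps^2$ in $[2\eta,2\eta+\eps^2]\subseteq[0,7\eps]$. Let $B$ be the corresponding slab. If $v\cdot o=0$ and $|v|\leq\eps$, then $|v\cdot a|\leq\eps^2\leq\eta$ and $|v\cdot a'|\leq\eta$. Since $\iota\cdot a$ and $\iota\cdot a'$ lie in $[1/2,1]$, every $q=p+v-s\iota\in p+B$ satisfies
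\[
0\leq(p-q)\cdot a\leq5\eta,\qquad0\leq(p-q)\cdot a'\leq5\eta.
\]
In particular, $q\cdot a\leq1$, so $V(q)\geq V(p)$. Moreover,
\[
(p-q)\cdot x(q)\leq5\eta+9\sqrt L\,\eps\,|x(q)-a|.
\]
Lemma~\ref{lem:pointwise} now gives
\[
|x(q)-a|\leq G(p)+\frac{\eps+\delta}{8}+\frac14|x(q)-a|,
\]
so $|x(q)-a|\leq2G(p)+(\eps+\delta)/4$. The same argument applies to $x'$. Let bars denote averages over $p+B$. The triangle inequality gives $\delta\leq2G(p)+2G'(p)+(\eps+\delta)/2+|\bar x-\bar x'|$. Hence
\begin{equation}\label{eq:delta}
\delta\leq4G(p)+4G'(p)+\eps+2|\bar x-\bar x'|.
\end{equation}

\emph{Step 2.} We pass from demands to types. On $p+B$, we have $|f(q)-f(p)|\leq C\eps$ and $|p\cdot x(q)-1|\leq C\eps$. Hence
\[
|p\cdot\bar g-f(p)|\leq C\eps,\qquad|\bar g-f(p)\bar x|\leq C\eps,
\]
and likewise for $g'$. The first inequality implies $|f(p)-f'(p)|\leq C(\eps+|\bar g-\bar g'|)$. The second, together with $f\geq1/\Lambda$, then implies $|\bar x-\bar x'|\leq C(\eps+|\bar g-\bar g'|)$. By \eqref{eq:delta},
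\[
|g(p)-g'(p)|\leq\Lambda\delta+|f(p)-f'(p)|\leq C\left(G(p)+G'(p)+\eps+|\bar g-\bar g'|\right).
\]
Bounding the last term by its maximum over $\cB$ and integrating over $p$ completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:gauss}}

Let $\gamma$ be the standard Gaussian measure. Let $\zeta$ be a finite signed measure with bounded support, and put $\zeta_j=\int u^{\otimes j}\zeta(du)$ for $j\geq0$. The convolution $\zeta*\gamma$ has density $\ell(z)=\int\exp(z\cdot u-|u|^2/2)\,\zeta(du)$ with respect to $\gamma$. Therefore
\begin{equation}\label{eq:chisq}
\left(\int|\ell|\,d\gamma\right)^2\leq\int\ell^2d\gamma=\iint e^{u\cdot u'}\zeta(du)\zeta(du')=\sum_{j\geq0}\frac{|\zeta_j|^2}{j!}.
\end{equation}
Put $R=\sqrt{k/32}$.

For (i), let $\zeta$ be the law of $\bU'$ restricted to $\{|u|\leq2R\}$, minus the law of $\bU$. Since $k$ is even, $|u|^k$ is a linear function of $u^{\otimes k}$, so $\E|\bU'|^k=\E|\bU|^k\leq R^k$. For $0\leq j\leq k$, this gives
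\[
|\zeta_j|\leq\E\left[|\bU'|^j1\{|\bU'|>2R\}\right]\leq(2R)^{j-k}R^k=2^{-k}(2R)^j.
\]
For $j>k$, we have $|\zeta_j|\leq2(2R)^j$. In both cases $|\zeta_j|\leq2\cdot2^{-k}(4R)^j$. The sum in \eqref{eq:chisq} is thus at most
\[
4\cdot4^{-k}e^{16R^2}=4\cdot4^{-k}e^{k/2}\leq4\cdot2^{-k}.
\]
The discarded part of the law of $\bU'$ has mass at most $2^{-k}$. Hence the total variation distance is at most $2\cdot2^{-k/2}+2^{-k}$.

For (ii), let $\zeta$ be the difference of the two laws. The terms of \eqref{eq:chisq} with $j\leq k$ sum to at most $\sum_{j\leq k}d_j^2$. For $j>k$ we again have $|\zeta_j|\leq2\cdot2^{-k}(4R)^j$, so the other terms sum to at most $4\cdot2^{-k}$.\qed

\subsection{Proof of Proposition~\ref{prop:transfer}}

Fix a version of the conditional distribution of $\bg$ given $\bY$ under $\nu$. We run the same procedure under both populations: draw $\bg$, form $\bY=A\bg+\bZ$, and draw $\hat\bg$ from this fixed kernel evaluated at $\bY$. Write $\E_\mu$ and $\E_\nu$ for the two expectations.

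Fix a dyadic cube $Q$ of side $2^{-i}$. Let $g_Q=\avg_Qg$ and $\beta=\sqrt k/(8\Lambda)$. The vector $(A\bg,\beta\bg_Q)$ is a linear function of $\Pi_{\max\{i,J\}}\bg$, so its first $k$ moments are the same under $\mu$ and $\nu$. Its squared norm is at most $k/32$ under $\nu$, because $|g_Q|\leq\Lambda$. Let $\bZ_0$ be an independent standard Gaussian vector in $\Real^L$, and put $\mathbf N=\bg_Q+\bZ_0/\beta$. By Lemma~\ref{lem:gauss}(i), the laws of $(\bY,\mathbf N)$ under $\mu$ and $\nu$ are within $3\cdot2^{-k/2}$ in total variation. The same is then true of $(\hat\bg,\mathbf N)$.

The statistic $\min\{2\Lambda,\avg_Q|\hat\bg-\mathbf N|\}$ lies in $[0,2\Lambda]$. It differs from $\avg_Q|\hat\bg-\bg_Q|$ by at most $|\bZ_0|/\beta$. Consequently,
\[
\E_\mu\avg_Q|\hat\bg-\bg_Q|\leq\E_\nu\avg_Q|\hat\bg-\bg_Q|+2\sqrt L/\beta+6\Lambda2^{-k/2}.
\]
Averaging over the cubes of side $2^{-i}$ gives
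\[
\E_\mu\norm{\hat\bg-\Pi_i\bg}_1\leq\E_\nu\norm{\hat\bg-\Pi_i\bg}_1+Ck^{-1/2}.
\]
The constant does not depend on $i$, and $\Pi_ig\to g$ in $L^1$ for every type $g$. By dominated convergence, the same inequality holds with $\bg$ in place of $\Pi_i\bg$.

Finally, $\hat\bg$ has law $\nu$ under $\nu$. Its law under $\mu$ is therefore within $3\cdot2^{-k/2}$ of $\nu$ in total variation, and hence within $6\cdot2^{-k/2}$ in $W$. The triangle inequality gives $W(\mu,\nu)\leq\E_\mu\norm{\hat\bg-\bg}_1+6\cdot2^{-k/2}$, which proves the claim.\qed

\subsection{Proof of Proposition~\ref{prop:design}}

Put $\eps=\eps_k$ and $J=\lceil3\log_2k\rceil\geq3$. If $\eps>1$, take $A=0$. Assume from now on that $\eps\leq1$.

\emph{Step 1.} Let $\Delta_0=\Pi_0$ and $\Delta_j=\Pi_j-\Pi_{j-1}$. These are mutually orthogonal projections. For a constant $K\geq1$, define
\[
A=\sum_{j=0}^Js_j^{-1}\Delta_j,\qquad s_j^2=\frac{KJ^22^{-j}}{k}.
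\]
This map is invertible on $H_J$, and its squared norm is $k2^J/(KJ^2)\leq k^4$. By Lemma~\ref{lem:energy} and the boundedness of types, $\norm{\Delta_jg}_2^2\leq C(j+1)2^{-j}$ for $g\in\cR$. Hence
\[
\norm{Ag}_2^2\leq\frac{Ck}{KJ^2}\sum_{j=0}^J(j+1)\leq\frac{Ck}{K}.
\]
Fix $K$, depending only on $L$ and $\Lambda$, so that (i) holds.

\emph{Step 2.} We show that $\E[A^{-1}\bZ]_\eps\leq C\eps$. Fix $p\in P$ and $B\in\cB$. For a dyadic cube $Q\subseteq P$ of side $2^{-j}$, let
\[
a_Q=\vol((p+B)\cap Q)/\vol B.
\]
The uniform distribution on $p+B$ is a mixture of uniform distributions on flat $(L-1)$-dimensional discs of radius $\eps$. Each disc meets $Q$ in a set of $(L-1)$-dimensional measure at most $C2^{-j(L-1)}$. Hence $a_Q\leq C2^{-j(L-1)}\eps^{1-L}$. Also, $\sum_Qa_Q\leq1$.

Let $\varphi$ be the indicator of $(p+B)\cap P$, divided by $\vol B$ and multiplied by a coordinate unit vector. Then
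\[
\norm{\Delta_j\varphi}_2^2\leq\norm{\Pi_j\varphi}_2^2=2^{jL}\sum_Qa_Q^2\leq C2^j\eps^{1-L}.
\]
The corresponding coordinate of $\avg_{p+B}A^{-1}\bZ$ is a centered Gaussian variable with variance
\[
\sum_{j=0}^Js_j^2\norm{\Delta_j\varphi}_2^2\leq\frac{CJ^3\eps^{1-L}}{k}.
\]
The expected maximum absolute value of $N$ centered Gaussian variables with variances at most $\sigma^2$ is at most $\sigma\sqrt{2\log(2N)}$. Since $\eps^{L+1}\geq1/k$, we have $\log(2L|\cB|)\leq CJ$. Integrating over $p$ and using \eqref{eq:rate},
\[
\E[A^{-1}\bZ]_\eps\leq C\left(\frac{J^4\eps^{1-L}}{k}\right)^{1/2}\leq C\eps.
\]

\emph{Step 3.} By the Cauchy--Schwarz inequality, $[h]_\eps\leq C\eps^{-(L+1)/2}\norm{h}_2\leq C\sqrt k\,\norm{h}_2$. Thus Lemma~\ref{lem:energy} and $2^J\geq k^3$ give
\[
[g-\Pi_Jg]_\eps\leq C\sqrt J/k\leq C\eps\quad\text{for every }g\in\cR.
\]
On the event $A\bg+\bZ=A\bg'+\bZ'$, we have $\Pi_J(\bg-\bg')=A^{-1}(\bZ'-\bZ)$. On that event, Lemma~\ref{lem:slab} therefore gives
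\[
\norm{\bg-\bg'}_1\leq C\left(\eps+[A^{-1}\bZ]_\eps+[A^{-1}\bZ']_\eps\right).
\]
The expectation of the right side depends only on the marginal laws of $\bZ$ and $\bZ'$. Step 2 proves (ii).\qed

\subsection{Proof of Lemma~\ref{lem:cube}}

\emph{Step 1.} We perturb a Cobb--Douglas consumer. On $\Real^L_{++}$, use the coordinates $y=(p_1,\dots,p_{L-1})$ and $z=\sum_{l=1}^L\log p_l$, for which $dp=p_L\,dy\,dz$. The image of $P$ contains a fixed box. Let $\eps\leq1$ be a sufficiently small constant multiple of $D^{-1/(L+1)}$. Then the box contains $D$ disjoint cells $(y_d,z_d)+(0,\eps)^{L-1}\times(0,\eps^2)$. Let $P_d$ be their preimages, which have volume at most $C/D$.

Fix a nonzero smooth function $\psi$ with compact support in $(0,1)^L$. For a small constant $a>0$, depending only on $L$, define
\[
\phi(p)=F(y,z)=z+a\eps^2\sum_{d=1}^D\omega_d\,\psi\left(\frac{y-y_d}{\eps},\frac{z-z_d}{\eps^2}\right).
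\]
The derivatives of $F$ satisfy
\[
|F_z-1|\leq Ca,\quad|F_y|\leq Ca\eps,\quad|F_{yy}|\leq Ca,\quad|F_{yz}|\leq Ca/\eps,\quad|F_{zz}|\leq Ca/\eps^2.
\]
The perturbation vanishes outside $P$, so $p_l\,\partial_l\phi\in[1/2,3/2]$ for all $l$ when $a$ is small. Define
\[
x_\omega(p)=\frac{\nabla\phi(p)}{p\cdot\nabla\phi(p)}.
\]
This is a demand function, and (ii) is immediate.

The coordinates of $x_\omega$ are bounded away from zero on $P$. For $l<L$,
\[
\frac{x_{\omega,l}}{x_{\omega,L}}=\frac{p_L}{p_l}+p_L\frac{F_{y_l}}{F_z}.
\]
On the relevant compact set, these ratios and the bundle are Lipschitz functions of each other. Switching $\omega_d$ therefore changes $x_\omega$ on $P_d$ by at most $C\eps$. It changes $x_\omega$ by at least $C^{-1}\eps|\partial_1\psi|$, with $\partial_1\psi$ evaluated at the rescaled point. The integral of the change is at least $C^{-1}\eps^{L+2}\geq C^{-1}D^{-1-1/(L+1)}$. This proves (iii).

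\emph{Step 2.} We show that $\phi$ is quasiconcave. Let $h(y,s)$ solve $F(y,h(y,s))=s$. Implicit differentiation gives $|h_y|\leq Ca\eps$ and
\[
|h_{yy}|\leq C\left(|F_{yy}|+2|F_{yz}||h_y|+|F_{zz}||h_y|^2\right)\leq Ca.
\]
Outside $[1,2]^{L-1}$ we have $h(y,s)=s$. On $[1,2]^{L-1}$, the Hessian of $-\sum_{l<L}\log y_l$ is at least one quarter of the identity. For small $a$, the function $h(y,s)-\sum_{l<L}\log y_l$ is thus convex in $y$. Hence the set
\[
\{\phi\geq s\}=\Big\{p:\ p_L\geq\exp\Big(h(y,s)-\sum_{l<L}\log y_l\Big)\Big\}
\]
is convex.

\emph{Step 3.} We construct the utility. The function $\chi(\tau)=\phi(e^{-\tau}p)$ satisfies $\chi'\leq-L/2\leq-1$. It also satisfies $|\chi''|\leq K$ for some $K>0$ that may depend on $D$ but not on $p$ or $\tau$. Put $V=-\exp(K\phi)$. Then $\tau\mapsto V(e^{-\tau}p)$ is increasing, and its second derivative is $-Ke^{K\chi}(\chi''+K\chi'^2)\leq0$. Composing with the logarithm shows that $w\mapsto V(p/w)$ is concave. Let $\lambda(p)>0$ be its derivative at $w=1$, and define
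\[
u(c)=\min_{p\in P}\left\{V(p)+\lambda(p)(p\cdot c-1)\right\}.
\]
This function is concave, continuous, and strictly increasing. It satisfies $u(c)\leq V(q)$ whenever $q\in P$ and $q\cdot c\leq1$.

For $p,q\in P$, put $w=p\cdot x_\omega(q)$. The point $p/w$ lies on the hyperplane through $q$ with normal $\nabla\phi(q)$, which supports the convex set $\{\phi\geq\phi(q)\}$. It is not an interior point of that set, so $\phi(p/w)\leq\phi(q)$. By concavity,
\[
V(p)+\lambda(p)(w-1)\geq V(p/w)\geq V(q).
\]
Hence $u(x_\omega(q))\geq V(q)$, and $x_\omega(q)$ maximizes $u$ on the budget $q$. This proves (i).\qed

\subsection{Proof of Theorem~\ref{thm:main}}

For part (i), we prove the following implication:
\begin{equation}\label{eq:star}
\nu\text{ is rational and }\mu\text{ agrees with }\nu\text{ to order }k\quad\Longrightarrow\quad W(\mu,\nu)\leq C\eps_k.
\end{equation}
Part (i) then follows from \eqref{eq:moments} and the triangle inequality.

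The case $k=1$ is trivial, and $\eps_{k-1}\leq2\eps_k$ for $k\geq2$. We may therefore assume that $k$ is even. Take $A$ from Proposition~\ref{prop:design}, and form $\bg$, $\bY$, and $\hat\bg$ as in Proposition~\ref{prop:transfer}. The pairs $(\hat\bg,\bY)$ and $(\bg,\bY)$ have the same law. Hence $\hat\bg\in\cR$ almost surely, and $\bZ'=\bY-A\hat\bg$ is standard Gaussian. Since $A\bg+\bZ=A\hat\bg+\bZ'$, Proposition~\ref{prop:design}(ii) gives $\E\norm{\hat\bg-\bg}_1\leq C\eps_k$. Proposition~\ref{prop:transfer} and $k^{-1/2}\leq\eps_k$ now give \eqref{eq:star}.

For part (ii), use Lemma~\ref{lem:cube} with $D=64k$ and uniform budgets. Let $\nu$ be the law of $x_{\boldsymbol\omega}$ when $\boldsymbol\omega$ is uniform on $\{0,1\}^D$. The joint laws of all sets of $k$ coordinates are determined by the means of the parities $(-1)^{\sum_{d\in S}\omega_d}$ with $1\leq|S|\leq k$. By Carath\'eodory's theorem, some distribution on $\{0,1\}^D$ has the same parity means as the uniform distribution and has at most
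\[
\sum_{j=0}^k\binom Dj\leq(64e)^k\leq e^{6k}
\]
support points. Let $\nu'$ be the corresponding population.

By Hoeffding's inequality, for every fixed $\omega'$ and uniform $\boldsymbol\omega$,
\begin{equation}\label{eq:hoeffding}
\Pr\left(\rho(\boldsymbol\omega,\omega')\leq1/4\right)\leq e^{-D/8}.
\end{equation}
Thus, with probability at least $1-e^{-2k}\geq1/2$, the vector $\boldsymbol\omega$ is at $\rho$-distance more than $1/4$ from all the support points. Lemma~\ref{lem:cube}(iii) gives $W(\nu,\nu')\geq C^{-1}k^{-1/(L+1)}$.

By Lemma~\ref{lem:cube}(ii), true consumption at any $k$ budgets depends on at most $k$ coordinates of $\omega$. It therefore has the same joint law under $\nu$ and $\nu'$. Let $\pi$ be the distribution of error-free data from $\nu$, so that $\nu\in\Theta_k(\pi)$. Adjoin to $(\bp,\bc)\sim\pi$ an independent type drawn from $\nu'$. The resulting joint distribution satisfies Assumptions~\ref{assu:budgets} and~\ref{assu:centering}, so $\nu'\in\Theta_k(\pi)$. If $k=T$, the error-free data from $\nu'$ also have distribution $\pi$.\qed

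\subsection{Proof of Theorem~\ref{thm:test}}

We have $\norm{\xi_i(p,c)}_2^2=2^{iL}|c|^2$. By \eqref{eq:moments} and Assumptions~\ref{assu:centering} and~\ref{assu:iid},
\[
n\,\E|\hat{\mathbf m}_{ij}-m_{ij}(\mu)|^2\leq(2^{iL}M)^j.
\]
Summing with the weights in $\norm{\cdot}_*$ gives
\begin{equation}\label{eq:ts}
\E\,\TS_n(\mu)\leq1.
\end{equation}
Part (i) follows from Markov's inequality.

For part (ii), note that $\cR$ is closed and bounded and, by Lemma~\ref{lem:energy}, uniformly approximated by the finite-dimensional spaces $H_j$. Hence $\cR$ is compact, and the populations supported on $\cS$ form a weakly compact set. The map $\nu\mapsto m(\nu)$ is continuous for $\norm{\cdot}_*$, because each $m_{ij}$ is continuous and $|m_{ij}(\nu)|^2\leq2^{iLj}$. The minimum $d_0$ of $\norm{m(\mu)-m(\nu)}_*$ over these populations is therefore attained.

If $d_0=0$, then \eqref{eq:star} yields a population $\nu$ on $\cS$ with
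\[
\int\inf_{g'\in\cS}\norm{g-g'}_1\,\mu(dg)\leq W(\mu,\nu)\leq C\eps_k.
\]
This contradicts the hypothesis when its constant is the one in \eqref{eq:star}. So $d_0>0$, and every $\nu$ on $\cS$ satisfies $\TS_n(\nu)^{1/2}\geq\sqrt n\,d_0-\TS_n(\mu)^{1/2}$. By \eqref{eq:ts}, the right side tends to infinity in probability.

For part (iii), we show that all rational populations $\nu$ and $\nu'$ satisfy
\begin{equation}\label{eq:robust}
W(\nu,\nu')\leq C'\eps_r+n^{1/4}\norm{m(\nu)-m(\nu')}_*,
\end{equation}
where $C'$ depends only on $(L,\Lambda,M)$.

Let $\ell$ be even with $2\leq\ell\leq k$, and take $J$ and $A$ from Proposition~\ref{prop:design} with $\ell$ in place of $k$. Let $\bg\sim\nu$ and $\bg'\sim\nu'$, and add independent standard Gaussian noise to form $\bY=A\bg+\bZ$ and $\bY'=A\bg'+\bZ'$. Couple $\bY$ and $\bY'$ so that they differ with probability $\TV(\bY,\bY')$. Then draw $(\bg,\bZ)$ and $(\bg',\bZ')$ from their conditional laws given $\bY$ and $\bY'$. Proposition~\ref{prop:design}(ii) gives
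\[
W(\nu,\nu')\leq C\eps_\ell+2\,\TV(\bY,\bY').
\]
Apply Lemma~\ref{lem:gauss}(ii) to $A\bg$ and $A\bg'$. Since $A$ has norm at most $\ell^2$,
\[
\sum_{j\leq\ell}d_j^2\leq\ell^{4\ell}\,2^{J+\ell}\,(2^{JL}M)^\ell\,\norm{m(\nu)-m(\nu')}_*^2.
\]
Using $2^J\leq2\ell^3$ and $2^{-\ell/2}\leq C\eps_\ell$, we obtain
\[
W(\nu,\nu')\leq C\eps_\ell+\ell^{C_1\ell}\norm{m(\nu)-m(\nu')}_*
\]
for some $C_1\geq1$ that depends only on $L$ and $M$.

Choose $\ell$ as the largest even integer not exceeding $\min\{k,\log n/(4C_1\log\log n)\}$. If $\ell=0$, then $r$ is bounded by a constant and \eqref{eq:robust} is trivial. Otherwise $\ell\leq\log n$, so $\ell^{C_1\ell}\leq n^{1/4}$. In addition, $\ell\leq r\leq C'\ell$, so $\eps_\ell\leq C'\eps_r$. This proves \eqref{eq:robust}.

Any two members of $\CS_n$ satisfy $\norm{m(\nu)-m(\nu')}_*\leq2/\sqrt{\alpha n}$. Since $n^{-1/4}\leq C\eps_r$, part (iii) follows.\qed

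\subsection{Proof of Theorem~\ref{thm:minimax}}

For part (i), fix a sequence that is dense in the compact set of rational populations. Let $\hat{\boldsymbol\nu}$ be its first member for which $\norm{\hat{\mathbf m}-m(\cdot)}_*$ is within $n^{-1/2}$ of the infimum over that set. Then
\[
\norm{m(\hat{\boldsymbol\nu})-m(\nu)}_*\leq2\norm{\hat{\mathbf m}-m(\nu)}_*+n^{-1/2}.
\]
By \eqref{eq:ts}, the right side has expectation at most $3n^{-1/2}$. The claim follows from \eqref{eq:robust}.

For part (ii), the two populations in Theorem~\ref{thm:main}(ii) with $k=T$ generate the same distribution of error-free data. By the triangle inequality, every estimator has risk at least $C^{-1}T^{-1/(L+1)}$ at one of them.

It remains to prove the bound $C^{-1}(\log n)^{-1/(L+1)}$. Use Lemma~\ref{lem:cube} with $D=\lceil8\log(8n^2)\rceil$. Draw $2n$ independent uniform vectors in $\{0,1\}^D$, and let the random population $\boldsymbol\nu$ put weight $1/(2n)$ on each corresponding demand function. In addition to the data, reveal to the estimator the index and the vector of each sampled consumer. Given this information, at least $n$ vectors remain independent and uniform. Redraw the unrevealed vectors to obtain a population $\boldsymbol\nu'$ with the same conditional law as $\boldsymbol\nu$.

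Each unrevealed vector of $\boldsymbol\nu$ is independent of all the vectors of $\boldsymbol\nu'$. By \eqref{eq:hoeffding}, with probability at least $1-4n^2e^{-D/8}\geq1/2$, all such pairs are at $\rho$-distance more than $1/4$. The unrevealed vectors carry at least half of the mass of $\boldsymbol\nu$. Hence Lemma~\ref{lem:cube}(iii) gives
\[
2\,\E\,W(\hat{\boldsymbol\nu},\boldsymbol\nu)\geq\E\,W(\boldsymbol\nu,\boldsymbol\nu')\geq C^{-1}D^{-1/(L+1)}.
\]
Some realization of $\boldsymbol\nu$ has risk at least as large as the average. Since $D\leq C\log n$, the proof is complete.\qed

\end{document}
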